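\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\WALC}{\mathcal{ALC}_{\overline{\forall}}}
\newcommand{\NP}{\textsc{NP}}
\newcommand{\PS}{\textsc{PSPACE}}
\newcommand{\EXP}{\textsc{EXPTIME}}
\newcommand{\Alt}{\mathsf{Alt}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\Mark}{\mathsf{Mark}}
\newcommand{\Some}{\mathsf{Some}}
\newcommand{\One}{\mathsf{One}}
\newcommand{\New}{\mathsf{New}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\fuel}{\mathsf{fuel}}
\newcommand{\waste}{\mathsf{waste}}
\newcommand{\two}{\mathsf{two}}
\newcommand{\all}{\mathsf{all}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Neg}{\mathsf{Neg}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Di}{\Diamond}
\newcommand{\On}{\mathcal{O}}

\begin{document}
\title{The Cost of a Single Law in the Description Logic $\ALC$ under Category Semantics}
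\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Brieulle, Le Duc and Vaillant weaken the description logic $\ALC$ by removing the interaction between existential and universal restrictions, in order to reason with general TBoxes in polynomial space. We study what it costs to give back a part of this interaction as a \emph{law}, that is, an inclusion schema valid in $\ALC$. The cost of a law is the least complexity of a reasoner that is sound for $\ALC$ and complete for the weak logic extended by the law. We compile every counter machine with a ``tick'' instruction into a single law of role depth at most five, and we determine its cost exactly. It is a class of polynomial-space games, whose number of rounds is the time the machine takes for logarithmically many ticks. The classes \NP, \PS{} and \EXP{} all occur. In particular, some law has a polynomial-space reasoner although every logic between its weak logic and $\ALC$ is \PS-hard. Moreover, whether a given law has a polynomial-space reasoner is decidable if and only if $\PS=\EXP$.
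\end{abstract}

\section{Introduction}\label{sec:intro}

The Description Logic (DL) $\ALC$ is the Boolean core of the usual ontology languages. Its concept satisfiability problem with general TBoxes is \EXP-complete \cite{schild,baader}. The customary way to lower this complexity is to restrict the syntax. Brieulle, Le Duc and Vaillant \cite{blv} keep the syntax and weaken the semantics. They describe each constructor by separate properties of arrows in a category, and remove the property that yields the interaction
\begin{equation}\label{eq:inter}
\exists R.C\sqcap\forall R.D\longrightarrow\exists R.(C\sqcap D).
\end{equation}
Their goal is to retain as much of $\ALC$ as possible within polynomial space. They give a \PS{} bound for the resulting logic $\WALC$ and ask whether it is \PS-complete.

It is not, unless $\NP=\PS$. In modal terms $\WALC$ is a monotone logic, and reasoning in it is \NP-complete even with global assumptions \cite{vardi,hs}. The goal therefore remains open. One may give back a part of (\ref{eq:inter}) in the form of \emph{laws}, i.e.\ inclusion schemas valid in $\ALC$. This raises two questions: (i)~is there a finite set of laws for which polynomial space is exactly the right resource, and (ii)~which laws can be given back without leaving polynomial space?

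A user who asks for a law wants all of its consequences, and has no objection to further consequences that are correct in $\ALC$. Accordingly, a \emph{reasoner} for a law is any unsatisfiability test that is sound for $\ALC$ and complete for $\WALC$ extended by the law. The law has \emph{cost} $\mathsf K$ if, viewed as satisfiability problems, some reasoner lies in the class $\mathsf K$ and all reasoners are $\mathsf K$-hard. A lower bound on the cost thus holds for every logic between the extended logic and $\ALC$. An upper bound concerns one reasoner, which may derive more than the law requires.

We answer both questions by one construction. A \emph{clock} is a counter machine with an additional instruction ``tick''. Let $f(j)$ be the number of steps it makes before its $(j+1)$-th tick. From a clock we compute a single law of role depth at most five, whose cost is exactly the class of polynomial-space games with $f(O(\log n))+O(1)$ rounds and polynomially many universal choices per round (Theorem~\ref{thm:main}).

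A clock that doubles a counter between ticks gives the cost \PS, which answers~(i). Other clocks give \NP, \EXP, and the classes of games with logarithmically or quasi-polynomially many rounds. Question~(ii) has no effective answer: unless $\PS=\EXP$, neither the laws that have a polynomial-space reasoner nor those that have none can be enumerated (Theorem~\ref{thm:undec}). The next example shows the phenomenon on which the construction rests.

\begin{example}
Consider the TBox
\[
\begin{array}{l}
\mathsf{Patient}\sqsubseteq\exists\mathsf{takes}.(\mathsf{Aspirin}\sqcup\mathsf{Heparin})\\
\exists\mathsf{takes}.\mathsf{Aspirin}\sqsubseteq\mathsf{AtRisk}\qquad
\exists\mathsf{takes}.\mathsf{Heparin}\sqsubseteq\mathsf{AtRisk}.
\end{array}
\]
It entails $\mathsf{Patient}\sqsubseteq\mathsf{AtRisk}$ in $\ALC$, but not in $\WALC$. In the weak logic, two drugs may witness the first restriction jointly while neither is a witness alone. We say that such a patient lies in a \emph{gap}. Law~(\ref{eq:inter}) amounts to saying that all gaps are empty. A weaker law allows gaps and regulates where they occur.
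\end{example}

A cheap reasoner has to stop propagating constraints exactly at some depth, and at that depth its models contain individuals that lie in many gaps. Our law makes each such individual start the clock. The clock runs backwards along the role, one step per ancestor, and propagation must be exact as long as it runs. Its configurations are stored in gaps between individuals that the TBox cannot tell apart. The main difficulty is that a law applies to all values of its variables, so we must prevent unintended instances from forging a configuration or prolonging a run.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:syntax} defines laws and their cost. Section~\ref{sec:laws} presents the laws of a clock. We prove the lower bound in Section~\ref{sec:hard}, and give a matching reasoner and the two theorems in Section~\ref{sec:reasoning}.

\section{Related Work}\label{sec:related}

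The category-theoretical semantics of $\ALC$ is due to Le Duc \cite{leduc}, and $\WALC$ comes from \cite{blv}. Le Duc and Brieulle \cite{lb} later treated $\mathcal{SH}$ and obtained a tractable logic by also dropping distributivity. In these works a property is kept, dropped, or replaced by one fixed weaker property.

Vardi \cite{vardi} proved \NP{} bounds for modal logics without the aggregation axiom, which is the modal form of (\ref{eq:inter}). Hausmann and Schr\"oder \cite{hs} extended the bound for monotone logic to global assumptions and alternation-free fixpoints. Schr\"oder and Pattinson \cite{sp} give general \PS{} bounds, without TBoxes, for suitable axioms that do not nest modalities. Lower bounds for a whole interval of logics go back to Ladner \cite{ladner}, and there are dichotomies for classes of normal logics \cite{hemaspaandra}. Sound but incomplete reasoning through a weakened semantics was studied by Schaerf and Cadoli \cite{sc}.

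The closest technique is the simulation of counter machines by modal axioms. It shows that many properties of finitely axiomatized normal logics are undecidable \cite[Chapters~16 and~17]{cz}. Those axioms restrict the relational structures. This means is not available here, since our laws hold in all relational structures and our lower bounds must survive every sound strengthening.

We also use three standard ideas: the encoding of alternation by global axioms \cite{fl}, type elimination \cite{pratt}, and a pigeonhole argument of the kind that underlies weak aggregation \cite{sj}.

\section{Syntax and semantics of $\ALC$ and its sublogics}\label{sec:syntax}

Concepts are built from concept names, $\top$ and $\bot$ by $\sqcap$, $\sqcup$, $\neg$, $\exists R$ and $\forall R$, where $R$ is a role name. An ontology (general TBox) $\On$ is a finite set of inclusions $C\sqsubseteq D$. A pair $\langle C_0,\On\rangle$ is \emph{set-theoretically satisfiable} if $C_0$ is non-empty in some ordinary model of $\On$ \cite{baader}. We treat $\forall R.C$ as $\neg\exists R.\neg C$ and write $C\setminus D$ for $C\sqcap\neg D$. The \emph{role depth} of a concept is the nesting depth of its restrictions. Logarithms are binary.

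\begin{definition}[Weak algebras and laws]\label{def:weak}
A \emph{weak algebra} is a Boolean algebra with, for each role name $R$, a monotone map $\exists R$ such that $\exists R.\bot=\bot$. Its order is written $\sqsubseteq$.

A \emph{law} is an inclusion $C\longrightarrow D$ over one role symbol that is true in all ordinary interpretations. It \emph{holds} in a weak algebra if $C\sqsubseteq D$ for every choice of the role and all values of the concept names, which we call its variables.

Given a set $\Lambda$ of laws, $\langle C_0,\On\rangle$ is \emph{$\Lambda$-satisfiable} if, in some weak algebra where $\Lambda$ holds, some assignment to the concept names satisfies $\On$ and makes $C_0\neq\bot$.
\end{definition}

By the Lindenbaum construction, a pair is $\Lambda$-unsatisfiable iff the arrow $C_0\longrightarrow\bot$ follows from $\On$ and the instances of $\Lambda$ by Boolean reasoning, monotonicity and $\exists R.\bot\longrightarrow\bot$. All three are available in $\WALC$ \cite{blv}. Conversely, the role objects of \cite{blv} yield no further arrows between concepts, because they can be interpreted in any weak algebra. Give $R_{(\exists R.C)}$ the domain $\exists R.C$; give it the codomain $C$ if this domain is not $\bot$, and $\bot$ otherwise; and treat $R$ as $R_{(\exists R.\top)}$. So Definition~\ref{def:weak} describes $\WALC$ extended by $\Lambda$.

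Concrete weak algebras come from neighbourhood semantics \cite{chellas}. A \emph{witness structure} is a set $W$ together with, for each $w\in W$ and each role $R$, a family of non-empty subsets of $W$, the \emph{$R$-witness sets} of $w$. We put $w\in\exists R.X$ iff $X$ includes one of them. This makes the powerset of $W$ a weak algebra. Ordinary interpretations are the case where all witness sets are singletons.

\begin{definition}[Reasoners and cost]
A \emph{reasoner} for $\Lambda$ is a set of pairs $\langle C_0,\On\rangle$ that contains all set-theoretically satisfiable pairs and only $\Lambda$-satisfiable ones. We say that $\Lambda$ has \emph{cost} $\mathsf K$ if some reasoner for $\Lambda$ is in $\mathsf K$, and every reasoner for $\Lambda$ is $\mathsf K$-hard under polynomial-time many-one reductions.
\end{definition}

Our costs are classes of games. A \emph{game} has bit strings of a fixed length as positions. It is given by an initial position $p_0$, a Boolean circuit that recognizes the \emph{losing} positions, and a non-empty list of circuits $\mathsf{next}_a$. In a round played from position $p$, Eve chooses a bit string $e$, then Adam chooses an index $a$, and the play moves to $\mathsf{next}_a(p,e)$.

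\begin{definition}[The classes $\Alt(f)$]
Let $f:\mathbb N\to\mathbb N\cup\{\infty\}$ be non-decreasing. A language $L$ is in $\Alt(f)$ if, for some integer $c\geq1$, one can compute in polynomial time from each input $x$ a game with the following property. If $x\in L$, then Eve can avoid the losing positions forever. If $x\notin L$, then Adam can force a losing position within $c+f(c\lceil\log(|x|+2)\rceil)$ rounds.
\end{definition}

\begin{lemma}\label{lem:alt}
The class $\Alt(f)$ is \NP{} if $f$ is bounded by an integer, \PS{} if $f(j)=2^{\Theta(j)}$, and \EXP{} if $f$ takes the value $\infty$.
\end{lemma}
\begin{proof}
Adam has polynomially many choices per round, so a strategy of Eve for a constant number of rounds has polynomial size. One round suffices for her to guess an \NP{} witness. The other two classes are alternating polynomial time and alternating polynomial space, which equal \PS{} and \EXP{} \cite{cks}.\qed
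\end{proof}

\section{The laws of a clock}\label{sec:laws}

\begin{definition}[Clocks]
A \emph{clock} $M$ has finitely many states, an initial state $q_0$ that is the target of no instruction, and counters $1,\dots,k$ with $k\geq1$, all initially zero. Each state carries one of the following instructions:
\begin{enumerate}
\item $\mathsf{inc}(i,q')$: increment counter $i$ and go to $q'$;
\item $\mathsf{test}(i,q',q'')$: go to $q'$ if counter $i$ is zero, and otherwise decrement it and go to $q''$;
\item $\mathsf{tick}(q')$: go to $q'$;
\item $\mathsf{halt}$: make no further step.
\end{enumerate}
We let $f_M(j)$ be the number of steps made before the $(j+1)$-th tick. If there is no such tick, $f_M(j)$ is the length of the whole run, possibly $\infty$.
\end{definition}

We fix a clock $M$ and write $f=f_M$. Put $\fuel=k+1$, $\waste=k+2$, $\two=k+3$ and $\all=k+4$. The numbers $1,\dots,k,\fuel,\waste$ are called \emph{colours}.

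States are encoded by rigid set systems. For a large enough $r\geq\max(7,k+4)$, choose pairwise non-isomorphic trees $\Theta_q$ on $\{1,\dots,r\}$, one per state, each consisting of three paths of different lengths that leave a common vertex. The lengths $1,l,r-2-l$ with $2\leq l<r-2-l$ will do. Let
\[
H_q=\{\{0,\dots,r\}\setminus e\mid e\text{ is an edge of }\Theta_q\}.
\]
Each $H_q$ has $r-1$ members, all of size $r-1\geq 6$. Every index lies in at least two members, and only $0$ lies in all of them. The trees have no non-trivial automorphism, so we have:
\begin{equation}\label{eq:rigid}
\text{if a permutation $\pi$ of $\{0,\dots,r\}$ maps $H_{q'}$ into $H_q$, then $q'=q$ and $\pi=\mathrm{id}$.}
\end{equation}

The next definitions apply to concepts and to elements of weak algebras alike. We write $\Di X$ for $\exists R.X$, and $\Di^h$ for $h$ nested restrictions.

\begin{definition}[Gaps]
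A \emph{gap} is an element
\[
\Gap(X,Y)=\Di(X\sqcup Y)\sqcap\neg\Di X\sqcap\neg\Di Y,
\]
given together with $X$ and $Y$. Its \emph{region} is $X\sqcup Y$. Gaps are \emph{separated} if their regions are pairwise disjoint.
\end{definition}

\begin{definition}[Layouts]\label{def:layout}
A \emph{layout} $\kappa$ consists of pairwise disjoint elements $K_0,\dots,K_r$ and $B_i$, one $B_i$ for each colour $i$. It is \emph{anchored} if $K_0$ lies below a gap. We write
\[
K_S=\bigsqcup_{i\in S}K_i,\quad B=\bigsqcup_i B_i,\quad Z=K_{\{1,\dots,r\}}\sqcup B,\quad
\langle i\rangle X=\Di(K_0\sqcup K_i\sqcup(B\sqcap X)).
\]
For a state $q$, the element $\Mark_q(\kappa)$ is the conjunction of
\begin{enumerate}
\item[(a)] $\Di K_S$ for each $S\subseteq\{0,\dots,r\}$ that includes a member of $H_q$, and $\neg\Di K_S$ for each other $S$;
\item[(b)] $\neg\Di Z$ and $\langle\all\rangle B$;
\item[(c)] $\neg\langle i\rangle\neg B_i$ for each colour $i$.
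\end{enumerate}
Finally, we put
\begin{align*}
\Some_\kappa(X)&=\textstyle\bigsqcup_{i\text{ a colour}}\langle i\rangle X,\qquad
\One_\kappa(X)=\Some_\kappa(X)\sqcap\neg\langle\two\rangle X,\\
\up X&=\Gap(K_0,Z)\sqcap\Di(K_0\sqcup X)\sqcap\neg\Di(K_0\sqcup(Z\setminus X))\quad\text{for }X\sqsubseteq Z,\\
\New&=\up(K_1\sqcup K_2)\setminus(\up K_1\sqcup\up K_2).
\end{align*}
\end{definition}

In the intended models, an individual in $\Mark_q(\kappa)$ stores the state $q$ and a set of coloured tokens. The tokens of colour $i$ lie in $B_i$, and for $i\leq k$ their number is the value of counter $i$. The elements $\Some_\kappa(X)$ and $\One_\kappa(X)$ say that $X$ contains some token and exactly one token. The element $\up X$ collects copies of the members of $X$, located one role step higher, and $\New$ supplies a fresh token.

\begin{lemma}\label{lem:up}
The following hold in every weak algebra.
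\begin{enumerate}
\item $\Mark_q(\kappa)\sqsubseteq\Gap(K_0,Z)$.
\item The map $\up$ is monotone, preserves disjointness, and $\up\bot=\bot$.
\item $\Mark_q(\kappa)$ is disjoint from $\up B$, from $\up(K_1\sqcup K_2)$, and from $\up K_i$ for $i\geq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 follows from (a), (b) and monotonicity. In Item 2, monotonicity is clear, and $\up\bot$ lies below both $\Di K_0$ and $\neg\Di K_0$. If $X'\sqsubseteq Z\setminus X$, then $\up X'\sqsubseteq\Di(K_0\sqcup(Z\setminus X))\sqsubseteq\neg\up X$. For Item 3 it suffices that $\Mark_q(\kappa)\sqsubseteq\Di(K_0\sqcup(Z\setminus X))$ for each argument $X$ listed. For $X=B$ use any member of $H_q$, for $X=K_i$ use a member that omits $i$, and for $X=K_1\sqcup K_2$ use $\langle\all\rangle B$.\qed
\end{proof}

\begin{definition}[Initial and successor layouts]\label{def:succ}
Let $G_0,\dots,G_r$ be separated gaps and $V\sqsubseteq G_0\sqcap\dots\sqcap G_r$. The \emph{initial layout} $\iota$ has
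\[
K_0=V,\qquad K_i=\neg G_i\sqcap\bigsqcap_{0\leq l\leq r,\ l\neq i}G_l\ \ (i\geq1),\qquad B_\fuel=\neg G_0\sqcap(G_1\sqcup G_2),
\]
and $B_i=\bot$ for the other colours.

Let $\kappa$ be a layout, $V\sqsubseteq\Mark_q(\kappa)$, $D\sqsubseteq B$, and let $\gamma$ be a colour. The \emph{successor layout} $\kappa'$ has
\[
K'_0=V,\quad K'_i=\up K_i\ (i\geq1),\quad B'_\waste=\up(B_\waste\sqcup D),\quad B'_i=\up(B_i\setminus D)\ (i\neq\waste),
\]
except that $\New$ is added to $B'_\gamma$. We put
$\Next_{q'}(D,\gamma)=\Di^2(\Mark_{q'}(\kappa')\sqcap\One_{\kappa'}(\New))$.
\end{definition}

Both $\iota$ and $\kappa'$ are anchored layouts; for $\kappa'$ this follows from Lemma~\ref{lem:up}. Passing to $\kappa'$ discards the tokens in $D$ and creates a token of colour $\gamma$. When two layouts $\kappa,\kappa'$ are present, $\up$ and $\New$ always refer to $\kappa$. We let $\Lambda_M$ be the finite set of schemas in Table~\ref{tab:laws}.

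\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{11.8cm}|}
\hline
\textbf{[stop]} If $\Gap(X,Y)$ and $G'$ are separated and $X\sqsubseteq\Di^hG$, where $h\in\{0,1,2\}$, then $\Gap(X,Y)\sqcap G'\longrightarrow\bot$.\\
\hline
\textbf{[start]} If $G_0,\dots,G_r$ are separated and $V\sqsubseteq G_0\sqcap\dots\sqcap G_r$, then $\Di^3V\longrightarrow\Di^2\Mark_{q_0}(\iota)$.\\
\hline
\textbf{[fuel$_1$]} If $K_0\sqsubseteq G$, then $\Mark_{q_0}(\kappa)\longrightarrow\Some_\kappa(\neg G)$.\\
\hline
\textbf{[fuel$_2$]} If $G,G',G''$ are separated and $K_0\sqsubseteq G\sqcap G'\sqcap G''$, then\newline
$\Mark_{q_0}(\kappa)\sqcap\Some_\kappa(X)\longrightarrow\Some_\kappa(X\sqcap(G\sqcup G'\sqcup G''))$.\\
\hline
\textbf{[step]} Let $\kappa$ be anchored and $V\sqsubseteq\Mark_q(\kappa)$.\newline
\textbf{(a)} If $q$ carries $\mathsf{inc}(i,q')$, then $\Di^3V\longrightarrow\Next_{q'}(\bot,i)$.\newline
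\textbf{(b)} If $q$ carries $\mathsf{test}(i,q',q'')$ and $B_i=\bot$, then $\Di^3V\longrightarrow\Next_{q'}(\bot,\waste)$.\newline
\textbf{(c)} If $q$ carries $\mathsf{test}(i,q',q'')$, $D\sqsubseteq B_i$ and $V\sqsubseteq\One_\kappa(D)$, then\newline
$\Di^3V\longrightarrow\Next_{q''}(D,\waste)$.\newline
\textbf{(d)} If $q$ carries $\mathsf{tick}(q')$, $D_1\sqsubseteq B_\fuel$, $D_2=B_\fuel\setminus D_1$ and $V\sqsubseteq\Some_\kappa(D_1)\sqcap\Some_\kappa(D_2)$, then $\Di^3V\longrightarrow\Next_{q'}(D_1,\waste)\sqcup\Next_{q'}(D_2,\waste)$.\\
\hline
\textbf{[copy]} Let $\Phi$ be $\Some$ or $\One$, and let $q,q'$ be any states. If $\kappa$ is anchored, $X\sqsubseteq Y\sqsubseteq B$ and $K'_0\sqsubseteq\Mark_q(\kappa)\sqcap\Phi_\kappa(Y\setminus X)$, then $\Mark_{q'}(\kappa')\longrightarrow\Phi_{\kappa'}(\up Y\setminus\up X)$.\\
\hline
\end{tabular}
\medskip
\caption{The laws $\Lambda_M$. The letters $G,G',G'',G_i$ range over gaps, and $\kappa,\kappa'$ over layouts.}
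\label{tab:laws}
\end{table}

\begin{lemma}\label{lem:single}
One can compute from $M$ a law $\lambda_M$ of role depth at most five that holds in exactly those weak algebras in which $\Lambda_M$ holds.
\end{lemma}
\begin{proof}
The side conditions $B_i=\bot$ and $D_2=B_\fuel\setminus D_1$ are substitutions. After ordering the variables suitably, each other side condition, including disjointness and anchoring, says that a variable $X$ lies below a concept $C$ in earlier variables. We remove it by substituting $X\sqcap C$ for $X$, which produces exactly the permitted values.

After these substitutions, the components of $\kappa$ in \textbf{[step]} have depth at most $1$, and those of the successor layout, among them $V$, have depth at most $2$. So both sides have depth at most $5$. The other schemas have depth at most $4$.

Every left-hand side lies below $G$ or $\Di^3G$ for a gap $G$. Gaps are empty in ordinary interpretations, so we have obtained finitely many laws $C_l\longrightarrow D_l$. Let $\lambda_M$ be $\top\longrightarrow\bigsqcap_l(\neg C_l\sqcup D_l)$.\qed
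\end{proof}

\section{Hardness of reasoning with the laws of a clock}\label{sec:hard}

We first show that the laws force the clock to run. Fix a weak algebra in which $\Lambda_M$ holds, a role $R$ and a number $j$. Put $N=\max(2^j,r)$.

\begin{definition}[Defects and records]
A \emph{defect} is a conjunction $G_0\sqcap\dots\sqcap G_N$ of separated gaps.

Let $t\leq f(j)$ be an integer. Suppose that after $t$ steps, $s$ of them ticks, $M$ is in state $q$ with counter values $n_1,\dots,n_k$. A \emph{record of time $t$} is an element $V$ for which there is an anchored layout $\kappa$ such that
\begin{enumerate}
\item $V\sqsubseteq\Mark_q(\kappa)$;
\item for $i\leq k$, $B_i$ is the union of $n_i$ pairwise disjoint elements $X$ with $V\sqsubseteq\One_\kappa(X)$;
\item $B_\fuel$ lies above $2^{j-s}$ pairwise disjoint elements $X$ with $V\sqsubseteq\Some_\kappa(X)$.
\end{enumerate}
These elements $X$ are the \emph{pieces} of the record.
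\end{definition}

\begin{lemma}\label{lem:run}
If $U$ is a defect, then $\Di^3U\sqsubseteq\Di^2V$ for some record $V$ of time $0$. If $V$ is a record of time $t<f(j)$, then $\Di^3V\sqsubseteq\Di^2V'\sqcup\Di^2V''$ for some records $V',V''$ of time $t+1$.
\end{lemma}
\begin{proof}
Let $U=G_0\sqcap\dots\sqcap G_N$. Applying \textbf{[start]} to $G_0,\dots,G_r$ and $U$ gives $\Di^3U\sqsubseteq\Di^2V$, where $V=\Mark_{q_0}(\iota)$ and $\iota$ has $K_0=U$. Only the fuel pieces remain to be found. Let $1\leq l\leq N$. By \textbf{[fuel$_1$]} and $B\sqsubseteq\neg G_0$ we have $V\sqsubseteq\Some_\iota(\neg G_0\sqcap\neg G_l)$. Apply \textbf{[fuel$_2$]} to $G_0,G_l,G_{l'}$ for $l'=1,\dots,l-1$ in turn. This gives $V\sqsubseteq\Some_\iota(X_l)$ for
\[
X_l=B_\fuel\sqcap G_1\sqcap\dots\sqcap G_{l-1}\sqcap\neg G_l .
\]
These $N\geq2^j$ elements are pairwise disjoint.

Now let $V$ be a record of time $t<f(j)$. Then $M$ makes a further step, and if it is a tick then $s<j$. Apply the case of \textbf{[step]} that corresponds to this step. For a successful zero test, $B_i$ is the empty union $\bot$. For a decrement, take a piece of $B_i$ as $D$. For a tick, take the union of half of the fuel pieces as $D_1$; the side condition holds because $\Some_\kappa$ is monotone. Each disjunct of the conclusion has the form $\Di^2V'$ with $V'=\Mark_{q'}(\kappa')\sqcap\One_{\kappa'}(\New)$, where $q'$ is the next state and $\kappa'$ is a successor layout with $K'_0=V$.

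We check that $V'$ is a record of time $t+1$. Fix a colour $i\neq\waste$, and let $X_1,\dots,X_n$ be its pieces that are not discarded. Put
\[
X'_l=\up(X_1\sqcup\dots\sqcup X_l)\setminus\up(X_1\sqcup\dots\sqcup X_{l-1}).
\]
By Lemma~\ref{lem:up}, these elements are pairwise disjoint and their union is $\up(X_1\sqcup\dots\sqcup X_n)$. By \textbf{[copy]}, $V'\sqsubseteq\One_{\kappa'}(X'_l)$ if $i\leq k$, and $V'\sqsubseteq\Some_{\kappa'}(X'_l)$ if $i=\fuel$. So they are the required pieces, together with $\New$ in the case of an increment.\qed
\end{proof}

For $h\leq2$, let $\mathcal F_h$ be the set of elements $\Di^hU$ with $U$ a defect. For $t\leq f(j)$, let $\mathcal F_{t+3}$ be the set of elements $\Di^2V$ with $V$ a record of time $t$. Lemmas~\ref{lem:run} and~\ref{lem:up} give two properties.
\begin{enumerate}
\item[(P1)] If $F\in\mathcal F_h$ and $h<f(j)+3$, then $\Di F\sqsubseteq F'\sqcup F''$ for some $F',F''\in\mathcal F_{h+1}$.
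\item[(P2)] Every member of every $\mathcal F_h$ lies below $G$, $\Di G$ or $\Di^2G$ for some gap $G$.
\end{enumerate}

\begin{lemma}[Hardness]\label{lem:hard}
Every reasoner for $\Lambda_M$ is $\Alt(f)$-hard, even on pairs with one role name and $C_0=\top$.
\end{lemma}
\begin{proof}
If $M$ halts, then $\Alt(f)=\NP$. For a propositional formula $\varphi$, the pair $\langle\top,\{\top\sqsubseteq\varphi\}\rangle$ is set-theoretically satisfiable if $\varphi$ is satisfiable, and $\Lambda_M$-unsatisfiable otherwise. So assume that $M$ does not halt. Then $f(l+1)\geq f(l)+1$ for all $l$.

Let $L\in\Alt(f)$ with constant $c$, and take the game of an input $x$. Give Adam one more choice, which leads from any position to $p_0$. If $x\in L$, Eve can still avoid losing. If $x\notin L$, Adam can now force a losing position from \emph{every} position $p$. Call the least number of rounds that he needs the \emph{rank} of $p$. All ranks are finite and at most $f(j)$, where $j=c\lceil\log(|x|+2)\rceil+c+1$. For this $j$, the number $N$ is polynomial in $|x|$.

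The ontology $\On$ uses concept names $P_i$ for the bits of a position $p$, names $E_i$ for the bits of a choice $e$ of Eve, and labels $A_{a,l}$ for each choice $a$ of Adam and $0\leq l\leq N$. With one name and one propositional definition per gate, it defines a name $\mathsf{Lose}$ for ``$p$ is losing'' and names $P_i^a$ for the bits of $\mathsf{next}_a(p,e)$. It declares the labels pairwise disjoint, and contains for all $a,l,i$
\begin{align}
\mathsf{Lose}&\sqsubseteq\bot, & \top&\sqsubseteq\Di A_{a,l},\label{eq:ax1}\\
P_i^a&\sqsubseteq\neg\Di(A_{a,l}\sqcap\neg P_i), & \neg P_i^a&\sqsubseteq\neg\Di(A_{a,l}\sqcap P_i).\label{eq:ax2}
\end{align}

Suppose $x\in L$. For each position $p$ from which Eve can avoid losing, fix a choice $e_p$ that preserves this property. Take the pairs of such a position and a label as individuals, with bits given by $p$ and $e_p$. Link an individual with position $p$ to all pairs $(\mathsf{next}_a(p,e_p),A_{a,l})$. This is an ordinary model of $\On$.

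Suppose $x\notin L$, and assume that $\On$ is satisfied in a weak algebra with $\top\neq\bot$ in which $\Lambda_M$ holds. For an ultrafilter $w$ we write $w\models X$ if $X\in w$. Let $[p]$ be the conjunction of literals that describes the position $p$. The elements $[p]$ cover $\top$, and each $w$ determines a position $p$ and a choice $e$.

Given $w$ and $a$, let $p'=\mathsf{next}_a(p,e)$. The \emph{wrong parts} of $A_{a,l}$ are its conjunctions with the literals $P_i$ or $\neg P_i$ that are false in $p'$. Thus $A_{a,l}$ is the union of $A_{a,l}\sqcap[p']$ and its wrong parts. By (\ref{eq:ax1}) and (\ref{eq:ax2}), we have $w\models\Di A_{a,l}$, and $w\not\models\Di X$ for each wrong part $X$. We also use the following fact, obtained by taking the shortest prefix of the list whose union is a filler of $\Di$ at $w$.
\begin{enumerate}
\item[($\dagger$)] If $w\models\Di(X_1\sqcup\dots\sqcup X_n)$ and $w\not\models\Di X_i$ for all $i$, then $w\models\Gap(X_i,X_1\sqcup\dots\sqcup X_{i-1})$ for some $i$.
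\end{enumerate}

We claim that if $p$ has rank $\rho$, then $[p]$ lies below a finite union of members of $\bigcup_{h<\rho}\mathcal F_h$. For $\rho=0$ we have $[p]=\bot$. For $\rho>0$, it suffices by compactness to show that each $w\models[p]$ satisfies such a member. Choose $a$ so that $p'$ has rank below $\rho$. By induction, $[p']\sqsubseteq F_1\sqcup\dots\sqcup F_n$ with all $F_i\in\bigcup_{h<\rho-1}\mathcal F_h$. If $w\models\Di F_i$ for some $i$, we conclude by (P1). Otherwise, apply ($\dagger$) to the wrong parts of $A_{a,l}$ and the elements $A_{a,l}\sqcap F_i$. For each $l$ this gives a gap that holds at $w$ and has its region below $A_{a,l}$. These $N+1$ gaps are separated, so $w$ satisfies a defect. The claim is proved.

Hence $\top=F_1\sqcup\dots\sqcup F_n$ for some elements $F_i$ to which (P2) applies. Take a position $p$ of least rank with $[p]\neq\bot$, and an ultrafilter $w\models[p]$. The rank of $p$ is positive, so $[p']=\bot$ for some choice $a$. Then $A_{a,l}$ is the union of the elements $X\sqcap F_i$, where $X$ ranges over its wrong parts. Applying ($\dagger$) for $l=0$ and $l=1$ gives two separated gaps at $w$, and the first argument of each lies below some $F_i$. By (P2), this contradicts \textbf{[stop]}.

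So any reasoner for $\Lambda_M$ contains $\langle\top,\On\rangle$ iff $x\in L$.\qed
\end{proof}

\section{Reasoning with the laws of a clock}\label{sec:reasoning}

We now construct a reasoner in $\Alt(f)$. If $f$ takes the value $\infty$, set-theoretical satisfiability is such a reasoner by Lemma~\ref{lem:alt}. Up to Theorem~\ref{thm:main}, we therefore assume that all values of $f$ are finite.

Fix a pair $\langle C_0,\On\rangle$, with any number of role names. Let $\sub$ be its set of subconcepts, and put
\[
n=|\sub|,\qquad g=(n+1)^9,\qquad d=f(\lceil\log g\rceil)+4 .
\]
A \emph{type} is a subset of $\sub$ which, read as a truth assignment, respects the Boolean constructors and satisfies $\On$. For a node $v$ labelled with a type $\tp(v)$, we put
\[
\Pos_R(v)=\{C\mid\exists R.C\in\tp(v)\},\qquad \Neg_R(v)=\{C\mid\exists R.C\in\sub\setminus\tp(v)\}.
\]

\begin{definition}[Certificates]
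A \emph{certificate} is a forest of depth at most $d$, with nodes labelled by types and edges by role names. Its set $\Gamma$ of roots has at most $g$ members. Nodes of depth $d$ are \emph{cut nodes}, and the others are \emph{inner nodes}. We require:
\begin{enumerate}
\item[(C1)] The type of some root contains $C_0$.
\item[(C2)] An inner node $v$ has, for each $R$ and $C\in\Pos_R(v)$, one $R$-child whose type contains $C$ and no member of $\Neg_R(v)$. It has no other children.
\item[(C3)] For a cut node $v$, any $C\in\Pos_R(v)$ and any set of at most eight members of $\Neg_R(v)$, the type of some root contains $C$ and none of these members.
\end{enumerate}
\end{definition}

Our reasoner accepts a pair iff it has a certificate.

\begin{lemma}[Soundness and complexity]\label{lem:complexity}
Every set-theoretically satisfiable pair has a certificate. The set of pairs that have a certificate is in $\Alt(f)$.
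\end{lemma}
\begin{proof}
Take an ordinary model in which $C_0$ is non-empty. As roots, choose one realized type that contains $C_0$ and, for each $C\in\sub$ and each set of at most eight subconcepts, one realized type that contains $C$ and none of them, if there is one. These are at most $1+n(n+1)^8\leq g$ roots. Unfolding the model from them to depth $d$ gives a certificate.

For the second statement, Eve names the root types and Adam picks a root. In each later round, Eve names the types of the children of the current node and Adam picks a child. A position is losing if it shows a violation of (C1)--(C3). After a cut node or a childless node has been checked, the play stays in a safe position. Eve can avoid losing iff a certificate exists, and otherwise she loses within $d+1=f(O(\log n))+5$ rounds. To recognize depth $d$, the position simulates one step of $M$ per round.

To keep the simulated counters of polynomial length, we declare the play safe once depth $2^n$ has been reached and checked. This does not change the winner. Indeed, the sets of types that have a (C2)-tree of depth $h$ decrease with $h$, so they are stable from $h=2^n$ on. The stable set forms an ordinary model \cite{pratt}, and then a certificate exists by the first statement.\qed
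\end{proof}

It remains to turn a certificate into a witness structure in which $\Lambda_M$ holds. Its individuals are \emph{twins} of nodes. A twin of $v$ belongs to the concept names in $\tp(v)$. There are three kinds of \emph{main} twins, called base twins, standard twins and markers; base twins and markers also have \emph{variants}. Twins with different descriptions are different individuals. A root will have a single twin, with which we identify it. For a non-root node $v$, we let $R_v$ be the label of its incoming edge.

\begin{definition}[Twins of a cut node]
Let $v$ be a cut node. A set $X\subseteq\Gamma$ is \emph{$s$-robust} for $R$ if $\Pos_R(v)\neq\emptyset$ and, for every set of at most $s$ members of $\Neg_R(v)$, the type of some root in $X$ contains none of them.

The node $v$ has a \emph{base twin} for each $s\in\{2,4,8\}$. For every $R$, its $R$-witness sets are the $s$-robust sets. For each base twin $u$ and each set $S$ of one or two roots, $v$ also has a \emph{variant} $u[S]$. It has the witness sets of $u$ and, for the role $R_v$, also all $1$-robust sets that meet $S$.
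\end{definition}

\begin{definition}[Twins of an inner node]\label{def:inner}
An inner node $v$ has a \emph{standard twin}. For every $R$, its $R$-witness sets are the singletons of all main twins of the $R$-children of $v$.

Let $v$ be an inner non-root node and $R=R_v$. A \emph{marker} for $R$ at $v$ is described by
\begin{enumerate}
\item one \emph{selected} standard or base twin of each $R$-child of $v$;
\item a state $q$;
\item distinct unselected twins $c_0,\dots,c_r$ of one $R$-child, and a non-empty set $T$ of further unselected twins of that child, called \emph{tokens}, each with a colour.
\end{enumerate}
Its $R$-witness sets are the singletons of the selected twins and the \emph{shared sets}
\begin{align}
&\{c_i\mid i\in S\}&&\text{for }S\in H_q,\label{sh1}\\
&\{c_0,c_i,x\}&&\text{for each colour $i$ and each token $x$ of colour }i,\label{sh2}\\
&\{c_0,c_\two,x,y\}&&\text{for distinct tokens }x,y,\label{sh3}\\
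&\{c_0,c_\all\}\cup T.\label{sh4}
\end{align}
A marker $m$ has a \emph{variant} $m[S]$ for each set $S$ of one or two members of $\{c_1,\dots,c_r\}\cup T$. It has the same singleton witness sets as $m$, and the single shared set $\{c_0\}\cup S$. For roles other than $R$, markers and their variants have the witness sets of the standard twin.
\end{definition}

We omit braces inside square brackets. Not all markers are put into the structure; we include those that arise from running the clock. A \emph{move} of a marker in state $q$ is a triple of a state, a set of tokens and a colour, as follows.
\begin{enumerate}
\item If $q$ carries $\mathsf{inc}(i,q')$, the only move is $(q',\emptyset,i)$.
\item If $q$ carries $\mathsf{test}(i,q',q'')$, the moves are $(q'',\{x\},\waste)$ for the tokens $x$ of colour $i$. If there is no such token, the only move is $(q',\emptyset,\waste)$.
\item If $q$ carries $\mathsf{tick}(q')$, the moves are $(q',D,\waste)$, where $D$ is a set of fuel tokens that contains at least half of them but not all.
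\end{enumerate}

\begin{definition}[The structure of a certificate]
The structure $W$ consists of all base twins, all standard twins, the following markers, and all variants of base twins and of these markers.
\begin{enumerate}
\item Let $v$ have depth $d-1$, let $u$ be a base twin of an $R_v$-child, and let $x_0,\dots,x_r$ be distinct roots. For each selection that avoids $u$, the node $v$ has a marker \emph{of time $0$} in state $q_0$. It has $c_0=u$, $c_i=u[x_i]$ for $i\geq1$, and the fuel tokens $u[x_0,x]$ for $x\in\Gamma$.
\item Let $m$ be a marker of time $t$ at an $R_v$-child of $v$, with data $c_0,\dots,c_r,T$ and a move $(q',D,\gamma)$. Then $v$ has a marker \emph{of time $t+1$} in state $q'$, called a \emph{successor} of $m$. It selects standard twins, and has $c'_0=m$ and $c'_i=m[c_i]$ for $i\geq1$. Its tokens are $m[c_1,c_2]$, of colour $\gamma$, and $m[x]$ for $x\in T$. The colour of $m[x]$ is $\waste$ if $x\in D$, and the colour of $x$ otherwise.
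\end{enumerate}
\end{definition}

By induction, a marker of time $t$ lies at depth $d-1-t$, and its state and its numbers of tokens of colours $1,\dots,k$ form the configuration of $M$ after $t$ steps. If $s$ of these steps are ticks, it has between $1$ and $g/2^s$ fuel tokens. Hence $s\leq\log g$, and so $t\leq d-4$. Therefore \emph{nodes of depth at most $2$ have only their standard twin}.

\begin{lemma}\label{lem:truth}
A twin of $v$ belongs to $C\in\sub$ iff $C\in\tp(v)$. Hence $W$ satisfies $\On$, and $C_0$ is non-empty in $W$.
\end{lemma}
\begin{proof}
We use induction on concepts; only $\exists R.C$ needs an argument. For a twin of an inner node, all $R$-witness sets consist of twins of $R$-children, and each $R$-child has a twin that forms a singleton witness set. So (C2) gives the claim.

For a twin of a cut node, all $8$-robust sets are witness sets, and all witness sets are $1$-robust. If $C\in\Pos_R(v)$, the roots in $C$ form an $8$-robust set by (C3). If $C\in\Neg_R(v)$, no set of roots in $C$ is $1$-robust.\qed
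\end{proof}

To verify the laws, fix a role $R$. Variables now range over arbitrary subsets of $W$, and ``witness set'' and ``marker'' refer to $R$.

\begin{lemma}\label{lem:gaps}
Let $G$ be a gap in $W$.
\begin{enumerate}
\item No standard twin is in $G$. No root is in $G$, $\Di G$ or $\Di^2G$.
\item An individual that lies in two separated gaps is a twin of a cut node.
\item At most one base twin of each cut node is in $G$.
\item Let $u\in G$ be a base twin of an $R$-child. If $S$ misses the region of $G$, then $u[S]\in G$. Moreover, the region contains a root $x$ that \emph{repairs} $G$, in the sense that $u[S]\notin G$ whenever $x\in S$.
\item Let $V\subseteq G$ and $w\in\Di^3V$. Then there is an inner node $v$ with $R_v=R$ such that $V$ contains a main twin of an $R$-child of $v$, and $w\in\Di^2\{m\}$ for every marker $m$ at $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
An individual in a gap has a witness set inside the region, and this set is not a singleton. Item 1 follows, since nodes of depth at most $2$ have only standard twins. Item 2 follows because all shared sets of a marker, or of a variant of it, contain $c_0$.

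Let $G=\Gap(X,Y)$ contain the base twin $u$ with parameter $s$. Then $(X\cup Y)\cap\Gamma$ is $s$-robust. One of $X\cap\Gamma$ and $Y\cap\Gamma$ is $s/2$-robust, since otherwise the union of two counterexamples would be a counterexample of size at most $s$. So no base twin of the same node with a smaller parameter is in $G$, which proves Item 3. The $s/2$-robust set is non-empty and $1$-robust, so any root in it repairs $G$. If $S$ misses the region, then $u$ and $u[S]$ have the same witness sets inside the region. This proves Item 4.

For Item 5, choose $w_1$ in a witness set of $w$ inside $\Di^2V$, and $w_2$ in a witness set of $w_1$ inside $\Di V$. Then $w_2$ has a witness set inside $V$. By Item 1, none of these three sets contains a root. So $w,w_1,w_2$ are twins of inner nodes, each an $R$-child of the previous one. Let $v$ be the node of $w_2$. Every witness set of $w_2$ contains a main twin, namely its only member or $c_0$. Finally, the standard twin of the node of $w_1$ forms a singleton witness set of $w$, and it has $\{m\}$ as a witness set for every marker $m$ at $v$.\qed
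\end{proof}

The next lemma shows that no choice of values for the variables can forge a configuration.

\begin{lemma}\label{lem:read}
Let $\kappa$ be an anchored layout in $W$. An individual $m$ is in $\Mark_q(\kappa)$ iff it is a marker in state $q$ such that $c_i\in K_i$ for all $i$, each token of colour $i$ is in $B_i$, and no selected twin is in $K_0\cup Z$. In this case,
\begin{enumerate}
\item $m\in\Some_\kappa(X)$ iff $X$ contains a token of $m$, and $m\in\One_\kappa(X)$ iff $X$ contains exactly one;
\item for $X\subseteq Z$, a variant $m[S]$ is in $\up X$ iff $S\subseteq X$.
\end{enumerate}
\end{lemma}
\begin{proof}
``$\Longrightarrow$''. We have $m\in\Gap(K_0,Z)$. Since $\kappa$ is anchored, $K_0$ contains no root. The witness sets of twins of cut nodes consist of roots, so $m$ is not such a twin. Hence $m$ is a marker or a variant of a marker. As $m\notin\Di K_0$ and $m\notin\Di Z$, no selected twin is in $K_0\cup Z$.

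For each $S\in H_q$, Condition (a) of Definition~\ref{def:layout} gives a witness set inside $K_S$ that meets every $K_i$ with $i\in S$. These witness sets are distinct and have at least six members. So $m$ is a marker, and all but at most one of them have the form (\ref{sh1}). Every index lies in two members of $H_q$, so every $K_i$ contains one of $c_0,\dots,c_r$. Thus there is a permutation $\pi$ with $c_i\in K_{\pi(i)}$. Let $q'$ be the state of $m$. For $S\in H_{q'}$ we have $m\in\Di K_{\pi(S)}$, and hence $\pi(S)\in H_q$ by (a) and equality of sizes. By (\ref{eq:rigid}), $q'=q$ and $\pi=\mathrm{id}$.

A token of colour $i$ in some $K_l$ would give $m\in\Di K_{\{0,i,l\}}$ by (\ref{sh2}), contrary to (a). By (b), some witness set lies inside $K_0\cup K_\all\cup B$. It is shared and contains no $c_i$ other than $c_0$ and $c_\all$, so it is (\ref{sh4}). Hence $T\subseteq B$. By (c) and (\ref{sh2}), each token of colour $i$ is in $B_i$.

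``$\Longleftarrow$''. The only witness sets inside $K_{\{0,\dots,r\}}$ are the sets (\ref{sh1}), which gives (a). All shared sets contain $c_0\notin Z$, and with (\ref{sh4}) this gives (b). For a colour $i$, the witness sets inside $K_0\cup K_i\cup(B\cap X)$ are the sets (\ref{sh2}) with $x\in X$ of colour $i$. For $i=\two$, they are the sets (\ref{sh3}) with $x,y\in X$. This gives (c) and Item 1. The only witness set of $m[S]$ inside $K_0\cup Z$ is $\{c_0\}\cup S$, where $\emptyset\neq S\subseteq Z$. This gives Item 2.\qed
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
A pair that has a certificate is $\Lambda_M$-satisfiable.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:truth}, it suffices to check Table~\ref{tab:laws} in $W$. The side conditions make every layout in the table anchored, so Lemma~\ref{lem:read} applies throughout.
\begin{enumerate}
\item \textbf{[stop]}. An individual in $\Gap(X,Y)\cap G'$ is a twin of a cut node by Lemma~\ref{lem:gaps}(2), so its witness sets consist of roots. By Lemma~\ref{lem:gaps}(1), $X$ contains no root. Thus the individual is in $\Di Y$, a contradiction.

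\item \textbf{[start]}. Let $w\in\Di^3V$. Take the node $v$ and the main twin $u\in V$ given by Lemma~\ref{lem:gaps}(5). By Lemma~\ref{lem:gaps}(2), $u$ is a base twin, so $v$ has depth $d-1$. For each $i\leq r$, choose a root $x_i$ in the region of $G_i$ that repairs $G_i$. The regions are disjoint, so these roots are distinct and $u[x_i]\in K_i$ for $i\geq1$. Each $u[x_0,x]$ is outside $G_0$, and $\{x_0,x\}$ misses the region of $G_1$ or that of $G_2$. Hence $u[x_0,x]\in B_\fuel$.

All components of $\iota$ lie inside $G_1\cup G_2$. By Lemma~\ref{lem:gaps}(3), one of the three base twins of each $R$-child of $v$ is outside this union; select it. The resulting marker of time $0$ at $v$ is in $\Mark_{q_0}(\iota)$. Therefore $w\in\Di^2\Mark_{q_0}(\iota)$.

\item \textbf{[fuel$_1$]} and \textbf{[fuel$_2$]}. A member of $\Mark_{q_0}(\kappa)$ is a marker of time $0$, since $q_0$ is never re-entered. Its tokens are the variants $u[x_0,x]$ for $x\in\Gamma$, where $u\in K_0$. If $x$ repairs $G$, then $u[x_0,x]\notin G$, which proves the first law. The set $\{x_0,x\}$ misses one of any three disjoint regions. So every token is in $G\cup G'\cup G''$, which proves the second.

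\item \textbf{[step]}. Let $w\in\Di^3V$. Take the node $v$ and the twin $m\in V$ given by Lemma~\ref{lem:gaps}(5). Then $m$ is a marker in state $q$, and its tokens in $B_i$ are exactly those of colour $i$. In Cases (a)--(c), let $\Next_{q^*}(D,\gamma)$ be the conclusion. In Case (d), let it be a disjunct whose set $D$ contains at least half of the fuel tokens; the other set contains at least one. By the side conditions and Lemma~\ref{lem:read}(1), $(q^*,D\cap T,\gamma)$ is a move of $m$.

Let $m'$ be the corresponding successor at $v$, and let $\kappa'$ be the successor layout. We have $m\in K'_0$. By Lemma~\ref{lem:read}(2), $m[c_i]\in K'_i$ for $i\geq1$, each token of $m'$ of colour $i$ is in $B'_i$, and $m[c_1,c_2]$ is the only token in $\New$. All components of $\kappa'$ lie inside $\Gap(K_0,Z)$, so they contain no standard twin. Thus $m'\in\Mark_{q^*}(\kappa')\cap\One_{\kappa'}(\New)$, and $w\in\Next_{q^*}(D,\gamma)$.

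\item \textbf{[copy]}. Let $m'\in\Mark_{q'}(\kappa')$. It is a marker, and its twin $m=c'_0$ lies in $\Mark_q(\kappa)\cap\Phi_\kappa(Y\setminus X)$. So $m$ is a marker too, and $m'$ is a successor of $m$. By Lemma~\ref{lem:read}(2), the tokens of $m'$ in $\up Y\setminus\up X$ are exactly the $m[x]$ with $x$ a token of $m$ in $Y\setminus X$. We conclude by Lemma~\ref{lem:read}(1).\qed
\end{enumerate}
\end{proof}

Putting Lemmas~\ref{lem:single}, \ref{lem:hard}, \ref{lem:complexity} and~\ref{lem:complete} together gives the main result.

\begin{theorem}[Cost of a clock]\label{thm:main}
From every clock $M$ one can compute a single law $\lambda_M$, valid in $\ALC$ and of role depth at most five, whose cost is $\Alt(f_M)$. In particular, concept satisfiability with general TBoxes is $\Alt(f_M)$-hard in every logic between $\WALC$ extended by $\lambda_M$ and $\ALC$.
\end{theorem}

\begin{example}\label{ex:pspace}
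Let $M$ set a counter to $1$, and then forever double it and tick. Then $f_M(j)=\Theta(2^j)$, so $\lambda_M$ has cost \PS. Polynomial space suffices to find every unsatisfiability that follows from this law while staying sound for $\ALC$. No method with these two guarantees avoids \PS-hardness.
\end{example}

\begin{example}
A clock that only ticks has $f(j)=j$, and its cost is the class of games with $O(\log n)$ rounds. This class lies in \PS{} and in nondeterministic time $n^{O(\log n)}$, since Eve's strategy can be guessed. It contains \NP{} and also the tautology problem for formulas of length $n$ with at most $\log^2n$ variables.

A clock that doubles its counter $j$ times after its $j$-th tick has $f(j)=2^{\Theta(j^2)}$. Its cost is the class of languages accepted by alternating machines in polynomial space and time $n^{O(\log n)}$ simultaneously.
\end{example}

\begin{theorem}[Recognizing the cost]\label{thm:undec}
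From a counter machine $M_0$ one can compute three laws of role depth at most five with the following costs, according to whether $M_0$ halts when started with zero counters.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & first law & second law & third law\\
\hline
$M_0$ halts & \NP & \NP & \EXP\\
$M_0$ does not halt & \EXP & \PS & \PS\\
\hline
\end{tabular}
\end{center}
The set of laws that have a reasoner in \PS{} is decidable iff $\PS=\EXP$. If these classes differ, neither this set nor its complement is recursively enumerable.
\end{theorem}
\begin{proof}
For the first law, regard $M_0$ as a clock without ticks, after giving it a fresh copy of its initial state. For the second, take the clock of Example~\ref{ex:pspace}, let it simulate one step of $M_0$ on separate counters before each tick, and let it halt when $M_0$ does. For the third, let the same clock enter an endless loop without ticks instead of halting. Theorem~\ref{thm:main} and Lemma~\ref{lem:alt} give the table.

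If $\PS=\EXP$, set-theoretical satisfiability is a \PS{} reasoner for every law, and validity in $\ALC$ is decidable. Otherwise, the first law has a \PS{} reasoner iff $M_0$ halts, and the third has one iff $M_0$ does not halt. The set of non-halting counter machines is not recursively enumerable \cite{minsky}.\qed
\end{proof}

\section{Conclusion}

We have determined the cost of a family of laws that restore part of the interaction between existential and universal restrictions. A single law can make polynomial space exactly the right resource for sound reasoning with general TBoxes. More generally, it can impose the number of alternation rounds given by any clock. Unless $\PS=\EXP$, there is consequently no effective description of the laws that polynomial space can afford.

Our upper bounds are attained by reasoners that may derive more than $\lambda_M$ requires; we have not determined the complexity of $\Lambda_M$-satisfiability itself. The laws were also designed for the proof rather than for modelling. It would be interesting to know the least role depth at which the cost \PS{} occurs, and whether the cost can be recognized for laws built from $\sqcap$, $\exists$ and $\forall$ alone.

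\begin{thebibliography}{99}
\bibitem{baader} F. Baader, I. Horrocks, C. Lutz, U. Sattler. \emph{An Introduction to Description Logic}. Cambridge University Press, 2017.
\bibitem{blv} L. Brieulle, C. Le Duc, P. Vaillant. Reasoning in the description logic $\ALC$ under category semantics. arXiv preprint, May 2022. Extended abstract in Proc.\ DL 2022, CEUR-WS 3263.
\bibitem{cz} A. Chagrov, M. Zakharyaschev. \emph{Modal Logic}. Oxford University Press, 1997.
\bibitem{cks} A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. \emph{J. ACM} 28(1), 1981.
\bibitem{chellas} B. F. Chellas. \emph{Modal Logic: An Introduction}. Cambridge University Press, 1980.
\bibitem{fl} M. J. Fischer, R. E. Ladner. Propositional dynamic logic of regular programs. \emph{J. Comput.\ Syst.\ Sci.} 18(2), 1979.
\bibitem{hs} D. Hausmann, L. Schr\"oder. NP reasoning in the monotone $\mu$-calculus. Proc.\ IJCAR 2020. arXiv:2002.05075.
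\bibitem{hemaspaandra} E. Hemaspaandra, H. Schnoor. On the complexity of elementary modal logics. Proc.\ STACS 2008. arXiv:0802.1884.
\bibitem{ladner} R. E. Ladner. The computational complexity of provability in systems of modal propositional logic. \emph{SIAM J. Comput.} 6(3), 1977.
\bibitem{leduc} C. Le Duc. Category-theoretical semantics of the description logic $\ALC$. Proc.\ DL 2021, CEUR-WS 2954.
\bibitem{lb} C. Le Duc, L. Brieulle. A new tractable description logic under categorical semantics. arXiv:2505.08916, 2025.
\bibitem{minsky} M. L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{pratt} V. R. Pratt. Models of program logics. Proc.\ FOCS 1979.
\bibitem{sc} M. Schaerf, M. Cadoli. Tractable reasoning via approximation. \emph{Artif.\ Intell.} 74(2), 1995.
\bibitem{schild} K. Schild. A correspondence theory for terminological logics: preliminary report. Proc.\ IJCAI 1991.
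\bibitem{sj} P. K. Schotch, R. E. Jennings. Modal logic and the theory of modal aggregation. \emph{Philosophia} 9, 1980.
\bibitem{sp} L. Schr\"oder, D. Pattinson. PSPACE bounds for rank-1 modal logics. \emph{ACM Trans.\ Comput.\ Log.} 10(2), 2009. arXiv:0706.4044.
\bibitem{vardi} M. Y. Vardi. On the complexity of epistemic reasoning. Proc.\ LICS 1989.
\end{thebibliography}
\end{document}
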